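# On the Cartan–Dieudonné Theorem for Generalized Lipschitz Groups in Degenerate Clifford Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies factorizations in the generalized Lipschitz groups of the real and complex geometric algebras $\mathcal G_{p,q,r}$. The role of vectors is played by multivectors of quaternion type 1 with scalar square. We prove that the corresponding reflections generate the twisted adjoint image of the group up to index at most two. For $p+q\ge25$, six reflections always suffice, whatever the signature and the number $r$ of null generators, and six is optimal for large $r$. The group elements themselves behave differently. For fixed $p+q\ge3$, they require up to $2r/d-\Theta(r^{1/3})$ factors, where $d$ is explicit.

**Mathematics Subject Classification.** 15A66, 11E88, 15A23.

**Keywords.** Degenerate geometric algebra, generalized Lipschitz group, Cartan–Dieudonné theorem, products of involutions.

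## 1. Introduction

We work with the real and complex geometric (Clifford) algebras $\mathcal G=\mathcal G_{p,q,r}$, which have $m=p+q\ge1$ invertible generators and $r\ge0$ null generators. For $r=0$, the Lipschitz group has two descriptions. It is the stabilizer of the space of vectors under the twisted adjoint representation. By the Cartan–Dieudonné theorem, it is also the set of scalar multiples of products of at most $m$ invertible vectors, and this bound is attained.

Filimoshina and Shirokov [1] generalize the first description. They replace the vectors by $\mathcal G^{\overline1}=\mathcal G^1\oplus\mathcal G^5\oplus\cdots$ and characterize the stabilizer $\check\Gamma^{\overline1}$ of this subspace by norm functions. We ask what becomes of the second description:

*Is the generalized Lipschitz group generated by its elements lying in $\mathcal G^{\overline1}$, and how many factors are needed?*

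Call $v\in\mathcal G^{\overline1}$ with $v^2=\pm1$ a *generalized vector*, and call its twisted adjoint action a *generalized reflection*. The answer has three parts.

1. The generalized reflections generate the twisted adjoint image of $\check\Gamma^{\overline1}$, except in an explicit list of signatures where they generate a subgroup of index two (Theorem 6.2).
2. The number of reflections needed is bounded independently of $p$, $q$, and $r$. It is at most 42 in all cases and at most **six** for $m\ge25$ (Theorem 6.5). For $m\ge25$ and sufficiently large $r$, it is exactly six (Theorem 6.7).
3. If we factor the group elements rather than the transformations, the number of factors is unbounded. For fixed $m\ge3$, it is $2r/d-\Theta(r^{1/3})$, with $d$ given by (8.1) (Theorem 8.2).

To our knowledge, Theorems 6.2, 6.5, 6.7, and 8.2 are new, apart from special cases with $r=0$ discussed in Section 5.

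Sections 2 and 3 fix the notation. Section 4 contains preliminary lemmas, and Section 5 reviews earlier results. Section 6 proves the theorems on reflections, and Section 7 gives examples. Section 8 treats the lengths of group elements. Section 9 concludes the paper.

## 2. Geometric Algebras $\mathcal G_{p,q,r}$

Let $\mathbb F=\mathbb R$ or $\mathbb C$, with $q=0$ in the complex case. The algebra $\mathcal G$ has anticommuting generators $e_1,\dots,e_m,\xi_1,\dots,\xi_r$, where $e_a^2=1$ for $a\le p$, $e_a^2=-1$ for $a>p$, and $\xi_a^2=0$. The $e_a$ generate $A=\mathcal G_{p,q,0}$, and the $\xi_a$ generate the Grassmann algebra $\Lambda$. Put $\omega=e_1\cdots e_m$. The basis elements $e_X$ of $A$, for $X\subseteq\{1,\dots,m\}$, are called *blades*. They satisfy
$$e_Xe_Y=(-1)^{|X||Y|+|X\cap Y|}e_Ye_X.\tag{2.1}$$

We write $\widehat U$ for the grade involution, $\widetilde U$ for the reversion, and $\mathcal G^{(0)},\mathcal G^{(1)}$ for the even and odd parts. The subspace $\mathcal G^{\overline k}$ of *quaternion type* $k$ is the sum of the grades congruent to $k$ modulo 4. The same notation applies to $A$ and $\Lambda$. For $n_k=\dim A^{\overline k}$, the binomial theorem gives
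$$(n_0-n_2)+(n_1-n_3)i=(1+i)^m.\tag{2.2}$$

The component $U^{[j]}$ of $U$ in $A\Lambda^j$ is its part of *degree* $j$, and $U^{[0]}\in A$ is its *body*. If $U=\sum e_X\lambda_X$ with $\lambda_X\in\Lambda$, put $\langle U\rangle=\lambda_\varnothing$. The form $(x,y)=\langle\widetilde xy\rangle$ on $A$ is symmetric and non-degenerate, and the blades are orthogonal.

Let $x,y\in A$ and $\alpha,\beta\in\Lambda$ have fixed parities, with $x\alpha$ and $y\beta$ even. Since $\langle xy\rangle=\langle yx\rangle$,
$$\langle[x\alpha,y\beta]\rangle=\begin{cases}-2\langle xy\rangle\,\alpha\beta,&x,y\text{ odd},\\0,&\text{otherwise}.\end{cases}\tag{2.3}$$

## 3. Generalized Vectors and Generalized Reflections

The twisted adjoint representation is $\tilde{\rm ad}_T(U)=TU_{(0)}T^{-1}+\widehat TU_{(1)}T^{-1}$, where $U_{(0)}$ and $U_{(1)}$ are the even and odd parts of $U$. Its kernel is $\Lambda^\times$. The groups $\check\Gamma^{\overline1}$ and $\Gamma^{\overline1}$ are the stabilizers of $\mathcal G^{\overline1}$ under $\tilde{\rm ad}$ and under ordinary conjugation, respectively.

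Put $\psi(T)=\widetilde TT$ and $\chi(T)=\widehat{\widetilde T}T$. By [1, Theorem 6.6 and Lemma 6.9],
$$\check\Gamma^{\overline1}=\{T\in\mathcal G^\times:\ \psi(T),\chi(T)\in\Lambda^\times\}\subseteq(\mathcal G^{(0)\times}\cup\mathcal G^{(1)\times})\Lambda^\times.\tag{3.1}$$
The same holds for $\Gamma^{\overline1}$ with the center $\mathrm Z$ of $\mathcal G$ in place of $\Lambda$ [1, Theorem 6.1 and Lemma 6.4]. Define
$$\mathrm H=\{T\in\mathcal G^{(0)}\cup\mathcal G^{(1)}:\psi(T)=\pm1\},\qquad \mathrm R=\{v\in\mathcal G^{\overline1}:v^2=\pm1\}\subset\mathrm H,$$
where we allow only the sign $+$ in the complex case. We call $v^2$ the *sign* of $v$.

Let $\mathrm V$ be the subgroup generated by $\mathrm R$. It is normal in $\mathrm H$ and contains $-1$. The corresponding objects for $A$ are denoted by $\mathrm H_0,\mathrm R_0,\mathrm V_0$. Finally, let $\mathrm K=\{T\in A^{(0)}:\psi(T)=1\}$. Its Lie algebra is $A^{\overline2}$, and its identity component is denoted by $\mathrm K^\circ$.

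**Lemma 3.1.** *We have $\check\Gamma^{\overline1}=\mathrm H\Lambda^\times$, $\Gamma^{\overline1}=\mathrm H\mathrm Z^\times$, and $\mathrm H\cap\Lambda^\times=\pm\exp\Lambda^{\overline2}$. The elements of $\mathrm H$ with body $1$ form the group $\exp\mathfrak n$, where $\mathfrak n=\{Y\in\mathcal G^{\overline2}:Y^{[0]}=0\}$.*

*Proof.* Write $T\in\check\Gamma^{\overline1}$ as $T_1\lambda$ according to (3.1). Then $\psi(T_1)\in\Lambda^\times$ is even and fixed by reversion, so it lies in $\Lambda^{\overline0}$. The binomial series gives $\psi(T_1)=\pm\mu^2$ with a central $\mu\in\Lambda^{\overline0}$. Hence $T_1\mu^{-1}\in\mathrm H$. The converse inclusion follows from (3.1), and $\Gamma^{\overline1}$ is treated in the same way. The other statements follow by taking logarithms of unipotent elements. ∎

For $v\in\mathrm R$, the generalized reflection $\sigma_v=\tilde{\rm ad}_v$ is an involutive automorphism of $\mathcal G$. It fixes $\Lambda$ pointwise and preserves the quaternion types. For $v\in\mathrm R_0$, it is an isometry of $A$. If $X\in\mathcal G^{\overline2}$ anticommutes with $v$, then
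$$\exp(X)v=\exp(X/2)\,v\exp(-X/2)\in\mathrm R.\tag{3.2}$$

Let $\ell_{p,q,r}$ be the least number such that every $T\in\mathrm V\Lambda^\times$ has the form $\lambda v_1\cdots v_l$ with $\lambda\in\Lambda^\times$, $v_i\in\mathrm R$, and $l\le\ell_{p,q,r}$. Such a factorization is equivalent to $\tilde{\rm ad}_T=\sigma_{v_1}\cdots\sigma_{v_l}$.

**Remark 3.2.** We use three elementary operations.

- The identity $vw=(vwv^{-1})v$ reorders the signs in a product without changing the group generated by its factors.
- Inserting $vv^{-1}$ adds two factors of the same sign.
- In the real case, $\mathcal G_{q,p,r}\cong\mathcal G^{(0)}\oplus i\mathcal G^{(1)}$, and $v\mapsto iv$ transfers factorizations up to sign. Thus we may assume $p\ge1$.

## 4. Preliminaries on Products of Generalized Vectors

For $u_1,\dots,u_l\in\mathrm R_0$, put $\sigma_i=\sigma_{u_i}$ and
$$W_i=\sigma_1\cdots\sigma_{i-1}(1-\sigma_i)A,\qquad W=\sum_iW_i,\qquad \mathrm{Fix}=\{x\in A:\sigma_ix=x\text{ for all }i\}.$$
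We call the tuple *generating* if it generates the algebra $A$.

**Lemma 4.1.**

*(a) Each $W_i$ is non-degenerate, orthogonal to $1$, and the sum of its intersections with the $A^{\overline k}$. We have $W=\mathrm{Fix}^\perp$. For a generating tuple, $W=1^\perp$.*

*(b) The products $v_1\cdots v_l$, where $v_i\in\mathrm R$ has body $u_i$, are exactly the elements*
$$\exp Y_1\cdots\exp Y_l\;u_1\cdots u_l,\qquad Y_i\in\mathfrak n\cap W_i\Lambda.\tag{4.1}$$

*Proof.* (a) The first statement holds because the $\sigma_i$ are isometric involutions that fix $1$ and preserve the types. Suppose $\sigma_1,\dots,\sigma_{i-1}$ fix $x$. Then $x\perp W_i$ if and only if $\sigma_ix=x$. By induction, $W^\perp=\mathrm{Fix}$. Elements of $\mathrm{Fix}$ commute with all $u_i$ in the graded sense, and the graded center of $A$ is $\mathbb F$.

(b) Write $v_i=\exp(X_i)u_i$ with $X_i\in\mathfrak n$. The condition $\widetilde v_i=v_i$ means $\sigma_iX_i=-X_i$, and this is sufficient by (3.2). Moving the $u_i$ to the right gives (4.1) with $Y_i=\sigma_1\cdots\sigma_{i-1}X_i$. ∎

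**Lemma 4.2.** *Let $u_1,\dots,u_l$ be generating, and let $T=\exp(Y)u_1\cdots u_l$ with $Y\in\mathfrak n$. Then $T=\exp(\mu)v_1\cdots v_l$ with $\mu\in\Lambda^{\overline2}$ and $v_i\in\mathrm R$. If $Y^{[1]}=0$, we can take $\mu^{[2]}=\langle Y^{[2]}\rangle$.*

*Proof.* By (4.1), we must solve $Y=\mu+\log(\exp Y_1\cdots\exp Y_l)$. In degree $j$, the Baker–Campbell–Hausdorff formula gives
$$Y^{[j]}=\mu^{[j]}+\sum_iY_i^{[j]}+(\text{iterated commutators of components of lower degree}).\tag{4.2}$$
The decomposition $A=\mathbb F\oplus W$ respects the types. Hence (4.2) can be solved successively for $j=1,\dots,r$, one monomial in the $\xi_a$ at a time. If $Y^{[1]}=0$, choose all $Y_i^{[1]}=0$. ∎

We also use two known results.

**Lemma 4.3** (Scott [2]). *Let $g_1,\dots,g_l$ be isometries of a finite-dimensional non-degenerate quadratic space $U$, with $g_1\cdots g_l=1$ and common fixed space $U_0$. Then $\sum_i\operatorname{rank}(1-g_i)\ge2(\dim U-\dim U_0)$.*

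**Lemma 4.4** ([3], [4, Proposition 8.4]). *In the real case, $A^{(0)}$ is of the form $\mathrm{Mat}(\mathbb R)^2$, $\mathrm{Mat}(\mathbb R)$, $\mathrm{Mat}(\mathbb C)$, $\mathrm{Mat}(\mathbb H)$, $\mathrm{Mat}(\mathbb H)^2$ for $p-q\equiv0,\pm1,\pm2,\pm3,4\pmod 8$, respectively. In the complex case, it is $\mathrm{Mat}(\mathbb C)$ for odd $m$ and $\mathrm{Mat}(\mathbb C)^2$ for even $m$. Reversion on $A^{(0)}$ is orthogonal for $m\equiv0,\pm1$, unitary for $m\equiv\pm2$, and symplectic for $m\equiv\pm3,4\pmod8$.*

## 5. Related Works

The non-degenerate generalized Lipschitz groups and their normalized subgroups were introduced in [5], and the degenerate groups are studied in [1]. These works describe the groups by equations. For ordinary reflections, minimal factorizations were determined by Scherk [6]; see also Ellers [7]. Their length grows with the dimension.

When $r=0$, Lemma 4.4 turns our question into a family of matrix problems, several of which are classical. Wonenburger [8] factored orthogonal matrices into two involutions. Roche and Vinroot [9] give two-factor theorems for other classical and similitude groups. Products of symplectic involutions are treated by de la Cruz [10] and de Seguins Pazzis [11], and products of skew-symmetric matrices by Laffey [12]. For $r=0$ and certain signatures, such results give bounds smaller than six. Products of involutions in linear groups over rings are considered in [13].

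A factorization in $A$ need not lift to $\mathcal G$, as Theorem 6.7 shows. The main task below is to find short factorizations whose factors also generate $A$, for all elements and all real signatures.

Several ideas are borrowed. Lifting a word equation from a generating tuple is familiar for $p$-adic groups; see, for example, [14]. The overlapping $2\times2$ blocks in Theorem 6.5 follow Halmos–Kakutani [15] and Radjavi [16]. The set $Y$ in Lemma 6.1 is a vector in the shadow of a binary code, in the sense of Conway and Sloane [17]. Lemma 8.1 uses the usual proof of the formal Morse lemma.

## 6. The Number of Generalized Reflections

### 6.1. The Group Generated by Generalized Vectors

**Lemma 6.1.** *Every element of $\mathrm K^\circ$ is a product of at most 12 elements of $\mathrm R_0$.*

*Proof.* Let $\mathcal S$ be a non-empty set of commuting blades in $A^{\overline2}$. Regard their index sets as vectors in $\mathbb F_2^m$. By (2.1), any two vectors in their span have even intersection. Hence $X\mapsto|X|/2\bmod2$ is linear on this span, and equals $X\mapsto|X\cap Y|\bmod2$ for some set $Y$. Thus $|X\cap Y|$ is odd whenever $e_X\in\mathcal S$. In particular, $Y\ne\{1,\dots,m\}$.

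The vector $Y$ is a sum of at most three vectors $Y_i$ with $|Y_i|\equiv1\pmod4$. Indeed, if $|Y|\equiv1,2,3$, split off zero, one, or two singletons. If $|Y|\equiv0$, use $Y\cup\{a\}$ and $\{a\}$ with $a\notin Y$.

Each blade of $\mathcal S$ therefore anticommutes with some $e_{Y_i}\in\mathrm R_0$. Any $Z\in\operatorname{span}\mathcal S$ is then a sum of at most three commuting elements $Z_i$, with $Z_i$ anticommuting with $e_{Y_i}$. By (3.2), $\exp Z$ is a product of at most six generalized vectors.

Now consider the Hermitian conjugation defined by $e_X^\dagger=e_X^{-1}$. It is the matrix adjoint in the regular representation, and it preserves the algebraic group $\mathrm K$. By polar decomposition, every element of $\mathrm K^\circ$ is $\exp Z_-\exp Z_+$, where $Z_\pm\in A^{\overline2}$ and $Z_\pm^\dagger=\pm Z_\pm$.

Each of the two eigenspaces of $\dagger$ has a real basis of scalar multiples of blades. An element commutes with a blade only if each of its terms does. So a maximal commuting subset of this basis spans a maximal abelian subspace. By the conjugacy theorems for maximal tori and Cartan subspaces, $Z_\pm$ is $\mathrm K$-conjugate into that subspace. Each exponential therefore needs at most six factors. ∎

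Call the signature **exceptional** in the following cases:
$$\mathbb F=\mathbb C,\ \ m\equiv0,7;\qquad\qquad \mathbb F=\mathbb R,\ \ m\equiv0,6,7,\ \ p-q\equiv0,\pm1\pmod 8.$$

**Theorem 6.2.** *The subgroup $\mathrm V\Lambda^\times$ has index two in $\check\Gamma^{\overline1}$ in the exceptional signatures, and equals $\check\Gamma^{\overline1}$ otherwise. Every element of $\mathrm V_0$ is a product of at most 18 elements of $\mathrm R_0$, and*
$$\ell_{p,q,r}\le m+18.$$

*Proof.* Comparing parity and $\psi$, we get $\mathrm H_0=\{1,e_1,e_m,e_1e_m\}\mathrm K$. We determine which components of $\mathrm K$ lie in $\mathrm V_0$ and show that each of them contains a product of at most four generalized vectors. By Lemma 4.4, $\mathrm K$ is connected unless it is a real or complex orthogonal group, a product of two such groups, or a real general linear group. This leaves five cases, with congruences taken modulo 8.

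*(i) $m\equiv1$ and $\mathrm K=\mathrm O(S)$.* Every component contains an involution $s=\widetilde s$. The element $\omega$ is central, and $\omega,\omega s\in\mathrm R_0$. So two factors suffice.

*(ii) $\mathbb F=\mathbb R$, and either $m\equiv0$, $p-q\equiv\pm2$, or $m\equiv2$, $p-q\equiv0$.* Here $\mathrm K$ is $\mathrm O(N,\mathbb C)$ or $\mathrm{GL}(N,\mathbb R)$, and $p,q$ are odd. Omit a generator $u$ so that $p-q$ becomes $\pm1$ modulo 8. The remaining even algebra is $\mathrm{Mat}(N,\mathbb R)$ with an orthogonal involution, and $A^{(0)}=\mathrm{Mat}(N,\mathbb R)\otimes\mathbb R[\omega]$. A hyperplane reflection $s$ in this matrix algebra represents the second component of $\mathrm K$. It commutes with $u$, so $us\in\mathrm R_0$ and two factors suffice.

*(iii) $m\equiv0$ and $\mathrm K=\mathrm O(S_+)\times\mathrm O(S_-)$.* Put $S=S_+\oplus S_-$, so that $A=\operatorname{End}S$. A generalized vector interchanges $S_\pm$, so it is traceless. Its square is $\pm1$ and $4\mid\dim S$, so its determinant is $1$.

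Conversely, let $s$ be a hyperplane reflection of $S_+$. Then $\sigma_v(s)$ is a hyperplane reflection of $S_-$, and $s\sigma_v(s)=(svs^{-1})v^{-1}$ has two factors. If $pq=0$, this reaches the only non-identity component of determinant $1$. If $pq\neq0$, each $S_\pm$ has reflections in positive and in negative vectors, and these four kinds form a basis of $\pi_0(\mathrm K)\cong\mathbb F_2^4$. Since $\psi(e_1e_m)=-1$, the reflections $\sigma_{e_1}(s)$ and $\sigma_{e_m}(s)$ are of different kinds. Thus at most two elements $s\sigma_v(s)$ reach every component of determinant $1$.

*(iv) $m\equiv7$ and $\mathrm K=\mathrm O(S)$.* For $v\in\mathrm R_0$, the operator $\omega^{-1}v$ on $S$ is skew, hence traceless, and has square $\pm1$. As in (iii), its determinant is $1$. Therefore $\mathrm V_0\cap\mathrm K\subseteq\mathrm{SO}(S)$. If $\mathrm{SO}(S)$ is disconnected, then $pq\ne0$, and one of $s\sigma_{e_1}(s)$, $s\sigma_{e_m}(s)$ lies in its second component.

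*(v) $\mathbb F=\mathbb R$, $m\equiv6$, $p-q\equiv0$.* Here $A=\operatorname{End}(S\oplus S')$ and $\mathrm K=\mathrm{GL}(S)$. By (2.2), reversion on $A$ is the adjoint for an alternating form $b$. The eigenspaces $S,S'$ of $\omega$ are isotropic because $\widetilde\omega=-\omega$. Each $v\in\mathrm R_0$ defines a non-degenerate alternating form $b(vx,y)$ on $S$. Hence $\det(v^{-1}w|_S)$ is a ratio of squares of Pfaffians. It follows that $\mathrm V_0\cap\mathrm K=\mathrm K^\circ$.

Cases (iii)–(v) are the exceptional signatures, and in each of them
$$\mathrm V_0\cap\mathrm K=\{T\in\mathrm K:\det(T|_S)>0\}.\tag{6.1}$$
Lemma 6.1 now gives the bound $2+4+12=18$.

Finally, suppose that the body of $T\in\mathrm H$ lies in $\mathrm V_0$. Write this body as $e_1\cdots e_m$ times at most 18 generalized vectors. This tuple is generating, so Lemma 4.2 applies. Together with Lemma 3.1, this proves the remaining statements. ∎

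### 6.2. Six Reflections Suffice

In this subsection, $m\ge25$ and $p\ge1$.

**Lemma 6.3.** *We have $A\cong\mathrm{Mat}(k,A')$, where $A'=\mathcal G_{p',q',0}$, $9\le m'=p'+q'\le16$, and $k\ge256$ is a power of two. The same signs occur among the generators of $A$ and of $A'$. The grade involution acts entrywise, and the reversion acts as entrywise reversion followed by transposition.*

*Proof.* If $m\ge17$, there are nine generators $f_1,\dots,f_8,u$ of the same sign $\varepsilon$. Put $\eta=f_1\cdots f_8$. The elements $e_a\eta$, with $e_a$ different from the $f_i$, generate a geometric algebra $A''$ with $m-8$ generators. It commutes with the algebra generated by the $f_i$.

The latter algebra is $\mathrm{Mat}(16,\mathbb F)$, with
$$f_i=\begin{pmatrix}0&\varepsilon a_i^t\\a_i&0\end{pmatrix},$$
where the $a_i$ are the matrices of left multiplication by the octonion units. Its reversion is the adjoint for $\operatorname{diag}(1_8,\varepsilon1_8)$. In terms of its matrix units $E_{ij}$, put $c_i=E_{i1}$ for $i\le8$ and $c_i=u\eta E_{i1}$ for $i>8$. These elements are even and satisfy $\widetilde c_ic_j=\delta_{ij}E_{11}$ and $\sum c_i\widetilde c_i=1$.

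Thus $U\mapsto(\widetilde c_iUc_j)$ identifies $A$ with $\mathrm{Mat}(16,A''E_{11})$ in the required way. Repeat while at least 17 generators remain. Since $m\ge25$, this happens at least twice. ∎

We mark the objects attached to $A'$ by primes. The signatures of $A$ and $A'$ are exceptional simultaneously. By (6.1),
$$y\in\mathrm K',\quad\operatorname{diag}(1,\dots,1,y)\in\mathrm V_0\quad\Longrightarrow\quad y\in\mathrm V_0'.\tag{6.2}$$

**Lemma 6.4.** *Every odd semisimple $T\in\mathrm H_0$ is $\mathrm K$-conjugate to a diagonal matrix over $A'$.*

*Proof.* A *projection* means an even idempotent fixed by reversion. It suffices to find mutually orthogonal projections $\pi_1,\dots,\pi_k$ that commute with $T$ and have the form $\pi_i=g_iE_{ii}g_i^{-1}$ with $g_i\in\mathrm K$. Indeed, $g=\sum g_iE_{ii}$ then lies in $\mathrm K$, and $g^{-1}Tg$ is diagonal.

If $A^{(0)}$ is simple as an algebra with involution, let $C=A^{(0)}$ and let $\tau$ be conjugation by $T$. Otherwise $T$ interchanges two such factors. In that case, let $C$ be one of them and let $\tau$ be conjugation by $T^2$. We construct the $\pi_i$ in the fixed algebra $C^\tau$. In the second case, we then replace them by $\pi_i+T\pi_iT^{-1}$.

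Define the *rank* of an idempotent in a semisimple algebra as its rank on the sum of the distinct simple modules of the complexified algebra. By Witt's theorem, projections in $C$ are classified up to unitary conjugacy by rank and, when the underlying form has one, by signature. Signature matters only if $q\ne0$ and the form is real symmetric, complex Hermitian, or quaternionic Hermitian. In this situation, the component of $E_{ii}$ in $C$ has signature zero, because $\psi(e_1e_{m'})=-1$ in $A'$. In all cases, its rank is a multiple of 16, since $m'\ge9$.

*Ranks.* The complexification of $C$ has one or two matrix factors, and the semisimple automorphism $\tau$ is either inner or interchanges them. Hence $C^\tau$ is semisimple, and ranks in $C$ are equal to ranks in $C^\tau$ or to twice those ranks.

Decompose the unit into minimal projections of $C^\tau$. For such a projection $\pi$, the algebra $B=\pi C^\tau\pi$ has no proper projections. So $B$ is one of the following:

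- a division algebra $D$;
- $D\times D^{\rm op}$ with the exchange involution;
- a real or complex $2\times2$ matrix algebra with the symplectic involution.

Therefore the rank of $\pi$ in $C$ is $1$, $2$, $4$, or $8$.

*Signatures.* Suppose that signature matters. We claim that each minimal $\pi$ is definite or has signature zero. The automorphism $\tau$ is induced by a linear or antilinear similitude $t$ with multiplier $\pm1$. If the multiplier is $-1$, or if $\widetilde bb=-\pi$ for some $b\in B$, then $\pi$ has signature zero.

Otherwise, the list above shows that $B$ is $\mathbb R$, $\mathbb C$, or $\mathbb H$ with the standard conjugation. Since $t^2\pi$ is a unitary element of $B$, the restriction of $t$ to the image of $\pi$ generates a relatively compact group of isometries. Such a group preserves an orthogonal decomposition into a positive and a negative part. By minimality, $\pi$ is definite.

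*Grouping.* When signature matters, repeatedly add together positive projections of equal rank less than 8, and do the same for negative projections. The total positive and negative ranks are equal. By uniqueness of binary expansions, the two resulting lists of ranks coincide. Pairing them leaves only projections of signature zero.

In every case, all ranks are now powers of two not exceeding 16. Repeatedly add projections of equal rank less than 16. The total rank is divisible by 16, so all ranks become 16. Grouping these projections into $k$ equal families gives the required $\pi_i$. ∎

**Theorem 6.5.** *Let $m\ge25$, and let $r$ be arbitrary. Every odd element of $\mathrm V$ is a product of five generalized vectors and an element of $\Lambda^\times$. For even elements, six generalized vectors suffice. Thus*
$$\ell_{p,q,r}\le6\quad(m\ge25),\qquad\qquad \ell_{p,q,r}\le42\quad(m\ge1).$$

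*Proof.* Let $\mathcal Y\subseteq\mathrm H_0$ be the set of products of generating 5-tuples. We prove that $\mathcal Y$ contains every odd $T\in\mathrm V_0$. An even element is $e_1$ times an odd one, so Lemma 4.2 and Theorem 6.2 then give all the assertions.

*Step 1: reduction to diagonal matrices.* The set $\mathcal Y$ is invariant under conjugation. It is also open. Indeed, generation is an open condition, and by Lemma 4.1(a) the variations (3.2) of a generating tuple move its product in all directions of $A^{\overline2}$.

Write the Jordan decomposition as $T=T_s\exp Z$. The centralizer of $T_s$ is reductive. The Jacobson–Morozov theorem in this centralizer gives conjugates of $T$ tending to $T_s$. Hence $T_s\in\mathcal Y$ implies $T\in\mathcal Y$. Since $T_s$ is odd and lies in $\mathrm V_0$, Lemma 6.4 allows us to assume
$$T=\operatorname{diag}(g_1,\dots,g_{2h}),\qquad h\ge128,$$
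where the $g_i\in\mathrm H_0'$ are odd and $\psi(g_i)=\nu:=\psi(T)$. From now on, $e_a$ denotes a generator of $A'$.

*Step 2: five factors with one error.* For odd $a\in\mathrm H_0'$, put
$$[a]=\begin{pmatrix}0&a\\\widetilde a&0\end{pmatrix}.$$
This matrix is odd, is fixed by reversion, and has square $\psi(a)$. For even $x\in\mathrm H'_0$ and $f\in\mathrm R_0'$,
$$[xf][f^{-1}]=\operatorname{diag}(x,\ f\widetilde xf^{-1}).\tag{6.3}$$

Make the following choices.

- Choose signs $\varepsilon_1=1,\varepsilon_2,\dots,\varepsilon_h$ among the signs of the generators, so that each available sign occurs at least 18 times among $\varepsilon_2,\dots,\varepsilon_h$.
- Let $w_j'$ be a generator of sign $\varepsilon_j$, chosen so that all $m'\le16$ generators occur.
- Let $f_j$ be a generator of sign $-\varepsilon_j$ if $q\ne0$, and let $f_j=e_1$ if $q=0$.
- For $j\ge2$, let $w_j\in\mathrm R_0'$ be an arbitrary element of sign $\varepsilon_j$.

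Define recursively
$$x_1=g_1e_1,\qquad y_j=\nu\varepsilon_j\,f_jx_jf_j^{-1}(w_j')^{-1}g_{2j},\qquad x_j=w_j^{-1}g_{2j-1}e_1y_{j-1}e_1.\tag{6.4}$$
These elements are even, with $\psi(x_j)=\nu\varepsilon_j$ and $\psi(y_j)=1$. For a real parameter $t$, put
$$w=\exp(te_1e_2)e_1,\qquad w_1=x_1wx_1^{-1}.$$
Both are generalized vectors of sign $+1$. The elements (6.4) do not depend on $t$.

Consider the $2\times2$ blocks
$$C_j=\operatorname{diag}(w_j,w_j')\,[x_jf_j]\,[f_j^{-1}].$$
If $q\ne0$, their three factors have signs $\varepsilon_j,-\nu,-\varepsilon_j$. If $q=0$, all signs are positive. By Remark 3.2, we can put the signs in the same order in every block. Hence $\operatorname{diag}(C_1,\dots,C_h)=v_1v_2v_3$ for some monomial matrices $v_1,v_2,v_3\in\mathrm R_0$.

Two further generalized vectors use the shifted blocks:
$$v_4=\operatorname{diag}(w,[y_1e_1],\dots,[y_{h-1}e_1],e_1),\qquad v_5=\operatorname{diag}(e_1,[e_1],\dots,[e_1],e_1).$$
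By (6.3),
$$v_4v_5=\operatorname{diag}\big(\exp(te_1e_2),\,y_1,\,e_1y_1^{-1}e_1,\dots,y_{h-1},\,e_1y_{h-1}^{-1}e_1,\,1\big).\tag{6.5}$$
The definitions give
$$w_1x_1we_1=g_1,\qquad w_jx_j\,e_1y_{j-1}^{-1}e_1=g_{2j-1}\ \ (j\ge2),\qquad w_j'f_j\widetilde x_jf_j^{-1}y_j=g_{2j}.$$
Therefore
$$T=v_1v_2v_3v_4v_5\,\operatorname{diag}(1,\dots,1,y_h).\tag{6.6}$$

*Step 3: removing the error.* By (6.6) and (6.2), $y_h\in\mathrm V_0'$. When (6.4) is expanded, each of $w_h^{-1},\dots,w_2^{-1}$ occurs exactly once in $y_h$. Moving all other factors to the right, we obtain
$$y_h=z_h\cdots z_2\,c.$$
Here $c$ is independent of the $w_j$, and $z_j$ is the conjugate of $w_j^{-1}$ by a fixed element. Thus $c\in\mathrm V_0'$, and the $z_j$ are independent arbitrary generalized vectors of signs $\varepsilon_j$.

By Theorem 6.2, $c^{-1}$ is a product of at most 18 generalized vectors. Since $y_h\in\mathrm K'$, this product has the same parity and the same value of $\psi$ as $z_h\cdots z_2$. So the numbers of factors of each sign agree modulo 2. Inserting pairs and reordering as in Remark 3.2, we can arrange $z_h\cdots z_2=c^{-1}$. Then $T=v_1\cdots v_5$ for every $t$.

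*Step 4: generation.* Let $\mathcal B$ be the algebra generated by the $v_i$. Choose $t$ so that the first entry of (6.5) has no eigenvalue in common with the other entries. Then $E_{11}$ is a polynomial in $v_4v_5$.

The permutations underlying the $v_i$ act transitively on $\{1,\dots,2h\}$, so every $E_{ii}$ lies in $\mathcal B$. Consequently, $\mathcal B$ contains each block of each $v_i$, and hence the three original factors of each $C_j$. In particular, it contains $w_j'E_{2j,2j}$. For every $i<2h$, it also contains $fE_{i,i+1}$ and $fE_{i+1,i}$ for some generator $f$.

Generators commute up to sign, so multiplying these elements gives $w_j'E_{11}\in\mathcal B$. Thus $A'E_{11}\subseteq\mathcal B$, and therefore $\mathcal B=A$. ∎

By Lemma 3.1, the same bounds hold for the subgroup $\mathrm V\mathrm Z^\times$, of index at most two, of the generalized Clifford group $\Gamma^{\overline1}$. The factor from $\Lambda^\times$ is then replaced by a central one.

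### 6.3. Six Reflections Are Necessary

For $u\in\mathrm R_0$, let $t_k$ be the trace of $\sigma_u$ on $A^{\overline k}$. Right multiplication by $u$ anticommutes with $\sigma_u$. Moreover, $\sigma_u(\widetilde{xu})=\widetilde xu$ for odd $x$, and $\sigma_u(\widetilde{xu})=-\widetilde xu$ for even $x$. Taking traces gives
$$t_0+t_1+t_2+t_3=0,\qquad t_0-t_2=n_1-n_3,\qquad t_1-t_3=n_2-n_0.\tag{6.7}$$

**Lemma 6.6.** *If $m\ge3$ and $u_1u_2u_3u_4=\pm1$ with $u_i\in\mathrm R_0$, then $W\ne1^\perp$.*

*Proof.* By (6.7) and (2.2), there is a sum $U$ of one even type and one odd type on which every $\sigma_u$ has trace
$$\tfrac12\big(|n_0-n_2|+|n_1-n_3|\big)\ge2.$$
Hence $\sum_{i=1}^4\operatorname{rank}(1-\sigma_i)|_U\le2\dim U-4$. Lemma 4.3 gives $\dim\mathrm{Fix}\ge2$, and Lemma 4.1 finishes the proof. ∎

The dimension counts below concern semialgebraic sets for $\mathbb F=\mathbb R$ and constructible sets for $\mathbb F=\mathbb C$.

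**Theorem 6.7.** *Fix $p,q$ with $m\ge3$. For all sufficiently large $r$, we have $\ell_{p,q,r}\ge6$. In particular, $\ell_{p,q,r}=6$ if also $m\ge25$.*

*Proof.* For $j=1,2,3,4$, put $U_j=A^{\overline{2-j}}\cap1^\perp$, so that $U_j\Lambda^j\subseteq\mathfrak n$. Consider all quadruples in $\mathrm R$ whose bodies have product $\varepsilon=\pm1$ and satisfy $U_j\not\subseteq W$. Let $B_j$ be the set of components in $U_j\Lambda^j$ of the elements $\log(\varepsilon v_1v_2v_3v_4)$.

The bodies and the components $Y_i^{[s]}$ with $s<j$ in (4.1) depend on $O(r^{j-1})$ parameters. When these are fixed, (4.2) confines the component in $U_j\Lambda^j$ to a translate of $(W\cap U_j)\Lambda^j$. Therefore
$$\dim B_j\le\dim(U_j\Lambda^j)-\binom rj+O(r^{j-1}).$$
For large $r$, we can thus choose $Z_j\in U_j\Lambda^j\setminus B_j$. Put $T=\exp(Z_1+\dots+Z_4)$. By Lemma 4.2, $T\in\mathrm V\Lambda^\times$.

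Suppose that $T=\lambda v_1\cdots v_l$ with $l<6$. Then $\lambda\in\pm\exp\Lambda^{\overline2}$ by Lemma 3.1. So $l$ is even, and we may assume $l=4$. Lemma 6.6 gives $U_j\not\subseteq W$ for some $j$. The central factor does not affect the component of the logarithm in $U_j\Lambda^j$. Hence $Z_j\in B_j$, a contradiction. ∎

## 7. Examples of Factorizations

**Example 7.1.** The bound six requires some restriction on $m$. Let $m=4$, $r\ge4$, and $T=\exp\sum_{a=1}^4e_a\xi_a$. In any factorization $T=\lambda v_1\cdots v_l$, the bodies are ordinary vectors with product $\pm1$. The degree-one part of (4.2) forces $A^1\subseteq W$. Each $1-\sigma_i$ has rank one on $A^1$, so Lemma 4.3 gives $l\ge8$.

**Example 7.2.** Consider case (v) of Theorem 6.2. An odd $T\in\mathrm H_0$ defines the non-degenerate bilinear form $b(Tx,y)$ on $S$, and every such form arises. Generalized vectors give alternating forms. For $r=0$, Theorem 6.5 therefore says that a real matrix of size $2^{m/2-1}$ with positive determinant is a product of five skew-symmetric matrices. This is a statement of the kind studied in [12].

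**Example 7.3.** In $\mathcal G_{1,0,2}$, the Lie algebra $\mathfrak n$ is the Heisenberg algebra with basis $e_1\xi_1,e_1\xi_2,\xi_1\xi_2$. We have
$$(e_1+\xi_1)(e_1+\xi_1+\xi_2)(e_1+\xi_2)\,e_1=1+\xi_1\xi_2.$$
This element acts trivially. However, it is not a product of two generalized vectors, because $(e_1+\alpha)(e_1+\beta)=1+e_1(\beta-\alpha)+\alpha\beta$. So a group element can need more factors than its transformation.

## 8. The Lengths of the Group Elements

Let $L_{p,q,r}$ be the least number such that every element of $\mathrm V$ is a product of at most $L_{p,q,r}$ generalized vectors, with no extra factor from $\Lambda^\times$. Put
$$d=\begin{cases}\sum_j\binom{m}{4j+1},&m\equiv1\pmod4,\\[2pt]\sum_j\binom{m-1}{4j},&\text{otherwise}.\end{cases}\tag{8.1}$$

This is the maximum, over $u\in\mathrm R_0$, of the dimension of $(1-\sigma_u)A^{\overline1}=\{x\in A^{\overline1}:xu=ux\}$. For $m\equiv1\pmod4$, the maximum is attained at $u=\omega$. In the other cases, $t_0+t_2=0$:

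- If $m$ is even, multiplication by $\omega$ anticommutes with $\sigma_u$ on $A^{(0)}$.
- If $m\equiv3\pmod4$, then $\sigma_u$ acts on the central simple algebra $A^{(0)}$ as conjugation by the traceless element $\omega^{-1}u$.

By (6.7), $t_1$ is then independent of $u$, and $u=e_1$ gives (8.1).

**Lemma 8.1.** *Let $l$ be even. Suppose that $\lambda\in\Lambda^{\overline2}$ is a sum of $ld/2$ products of two elements of $\Lambda^{\overline1}$ and, if $m\ge3$, of $l/2$ further products of two elements of $\Lambda^{\overline3}$. Then $\exp\lambda$ is a product of $l+2m+2$ generalized vectors.*

*Proof.* Let $u=\omega$ if $m\equiv1\pmod4$, and $u=e_1$ otherwise. Let $x_1,\dots,x_d$ be the blades in $A^{\overline1}$ that commute with $u$. If $m\ge3$, put also $x_0=e_1e_2e_3$, which commutes with $u$.

We first work over an auxiliary Grassmann algebra $\Lambda'$ with generators $\theta_{ia}$, $1\le i\le l$. Give $\theta_{i0}$ weight 3. Give the other $\theta_{ia}$ and the $e_a$ weight 1. In $A\Lambda'$, define quaternion types by weight modulo 4, and let reversion negate the generators of weight 3. Degree still counts the Grassmann generators. Lemmas 4.1 and 4.2 hold with the same proofs. A homomorphism $\Lambda'\to\Lambda$ that preserves types takes generalized vectors to generalized vectors.

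The elements $Y_i=\sum_ax_a\theta_{ia}$ have type 2 and anticommute with $u$. For any two such elements,
$$\exp Y\exp Y'=(\exp(Y)u)(u^{-1}\exp Y')$$
is a product of two generalized vectors. Hence
$$T=\exp Y_1\cdots\exp Y_l\,\exp\Big(-\sum_iY_i\Big)$$
is a product of $l+2$ of them. Its logarithm has no part of degree one.

Apply Lemma 4.2 to $T$ with the tuple $e_1,\dots,e_m,e_m^{-1},\dots,e_1^{-1}$. We obtain $\mu\in\Lambda'$ of type 2 such that $\exp\mu$ is a product of $l+2m+2$ generalized vectors. By (2.3),
$$\mu^{[2]}=-\sum_ax_a^2\sum_{i<j}\theta_{ia}\theta_{ja}.$$
Since $l$ is even, each form $\sum_{i<j}\theta_{ia}\theta_{ja}$ has Pfaffian $1$. After a linear change of generators for each $a$, we have $\mu^{[2]}=\sum_s\alpha_s\beta_s$. There are $ld/2$ pairs of weight 1 and, if $m\ge3$, $l/2$ pairs of weight 3.

The higher terms of $\mu$ can be removed. Write its lowest higher term, of degree $j\ge4$, as $\sum_s(\alpha_sf_s+g_s\beta_s)$, where $f_s,g_s$ have degree $j-1$ and the type of $\alpha_s$. The automorphism
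$$\alpha_s\mapsto\alpha_s-g_s,\qquad\beta_s\mapsto\beta_s-f_s$$
preserves types, cancels this term, and otherwise changes only higher degrees. After finitely many steps, $\mu=\sum_s\alpha_s\beta_s$. It remains to send $\alpha_s,\beta_s$ to the factors in the given expression of $\lambda$. ∎

**Theorem 8.2.** *The group $\mathrm V$ consists of all elements of $\mathrm H$ with body in $\mathrm V_0$. For fixed $p,q$, we have $L_{p,q,r}/r\to2/d$ as $r\to\infty$. If $m\ge3$, there are constants $C>c>0$ such that, for all sufficiently large $r$,*
$$\frac{2r}{d}-Cr^{1/3}\ \le\ L_{p,q,r}\ \le\ \frac{2r}{d}-cr^{1/3}.$$

*Proof. Upper bound.* Let $0\le t\le r$, and split $\lambda\in\Lambda^{\overline2}$ into three parts.

- The terms involving one of $\xi_1,\dots,\xi_{r-t}$ form a sum of $r-t$ products of two elements of $\Lambda^{\overline1}$.
- The quadratic part in the last $t$ generators is a sum of at most $t/2$ such products.
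- The remaining terms have degree at least six. They form a sum of at most $\binom t3$ products of two elements of $\Lambda^{\overline3}$.

Take $t=\lfloor(r/d)^{1/3}\rfloor$ if $m\ge3$, and $t=0$ otherwise. Let $l$ be the least even integer with $l\ge(2r-t)/d$. Then $ld/2\ge r-t/2$ and $l/2\ge\binom t3$, so Lemma 8.1 applies to every $\lambda$. Together with Lemma 4.2 and Theorem 6.2, this proves the description of $\mathrm V$ and gives
$$L_{p,q,r}\le\frac{2r-t}{d}+3m+22.$$

*Lower bound.* Let $\lambda\in\Lambda^6$, and suppose that $\exp\lambda=v_1\cdots v_l$ with $l\le2r/d$. By (4.1),
$$\lambda=\log(\exp Y_1\cdots\exp Y_l),\qquad\langle Y_i\rangle=0.\tag{8.2}$$
Regard $\Lambda$ as the algebra of alternating forms on $\mathbb F^r$. The components $Y_i^{[1]}$ define a linear map
$$\varphi:\mathbb F^r\to M:=\bigoplus_{i=1}^l(W_i\cap A^{\overline1}),\qquad\dim M\le ld.$$
Apply $\langle\cdot\rangle$ to the degree-two part of (8.2). By (2.3), the image of $\varphi$ is isotropic for the alternating form
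$$\Omega(y,y')=\sum_{i<j}\big((y_i,y_j')-(y_i',y_j)\big).$$

If $y$ lies in the radical of $\Omega$, then $\sum_{i<j}y_i-\sum_{i>j}y_i$ is orthogonal to $W_j\cap A^{\overline1}$ for each $j$. If also $\sum_iy_i=0$, this vector equals $2\sum_{i<j}y_i+y_j$. Non-degeneracy then gives $y_1=0,y_2=0,\dots$ in turn. So the radical embeds in $A^{\overline1}$ and has dimension at most $n_1$. Consequently,
$$t:=\dim\ker\varphi\ \ge\ r-\tfrac12(ld+n_1).\tag{8.3}$$

Restrict all forms in (8.2) to $\ker\varphi$. The components of degree one vanish. The commutators contributing in degree six therefore involve degrees $(2,4)$, $(2,2,2)$, or $(3,3)$. By (2.3), only the last kind survives under $\langle\cdot\rangle$. Thus, on $\ker\varphi$,
$$\lambda=\tfrac12\sum_{i<j}\big\langle[Y_i^{[3]},Y_j^{[3]}]\big\rangle.$$
The right-hand side is a fixed polynomial function of $ln_3\binom t3$ coefficients. The subspace $\ker\varphi$ depends on $t(r-t)$ parameters. For given $l$ and $t$, the possible $\lambda$ therefore lie in a set of dimension at most
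$$t(r-t)+ln_3\binom t3+\binom r6-\binom t6.$$

There are finitely many pairs $(l,t)$. Choose $\lambda$ outside all of these sets that have dimension less than $\binom r6$. Every factorization of $\exp\lambda$ with $l\le2r/d$ then satisfies
$$\binom t6\le tr+2n_3r\binom t3,$$
and hence $t=O(r^{1/3})$. By (8.3), $l\ge2r/d-O(r^{1/3})$. ∎

## 9. Conclusions

The generalized Lipschitz groups of [1] admit a Cartan–Dieudonné theorem in every real and complex signature with $m\ge1$, up to an explicit subgroup of index at most two. Unlike the classical bound, the number of reflections does not grow with the dimension. The results are collected below.

| Objects factored | Range | Number of factors |
|---|---|---|
| transformations | all $m\ge1$, all $r$ | at most $\min(m+18,\,42)$ |
| transformations | $m\ge25$, all $r$ | at most $6$ |
| transformations | $m\ge25$, large $r$ | exactly $6$ |
| group elements | fixed $m\ge3$, $r\to\infty$ | $2r/d-\Theta(r^{1/3})$ |

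We have not determined the exact values of $\ell_{p,q,r}$ for $m\le24$ or for small $r$. We do not claim that the threshold 25 is optimal, although Example 7.1 shows that some threshold is necessary.

## Appendix A. Summary of Notation

| Notation | Meaning | Section |
|---|---|---|
| $A$, $\Lambda$ | non-degenerate and Grassmann subalgebras | 2 |
| $U^{[j]}$, $\langle U\rangle$ | components in $A\Lambda^j$ and in $\Lambda$ | 2 |
| $\mathrm H$, $\mathrm K$ | normalized group; even elements of $A$ with $\psi=1$ | 3 |
| $\mathrm R$, $\mathrm V$ | generalized vectors and the group they generate | 3 |
| $W_i$, $W$, $\mathrm{Fix}$ | subspaces attached to a tuple in $\mathrm R_0$ | 4 |
| $\ell_{p,q,r}$, $L_{p,q,r}$ | maximal lengths of transformations and of elements | 3, 8 |
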